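# Optimal Mask Schedules for Action Expert Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking the inputs of an action expert can weaken a visual shortcut, but it can also close the pathway that combines vision with language. Lin et al. (SCAP) built a diagnostic model with both effects. They proved that symmetric masking keeps the pathway open when its joint retention exceeds $\lambda(1+c)^2$, and that it lowers the shortcut loss to a positive limit. We determine the best that masking can do in this model. First, we replace their sufficient condition by an exact threshold, which is always below $\lambda(c-1)$. Second, we minimize the shortcut loss over all time-dependent mask laws that keep the pathway open without singling out the shortcut cue. Whenever such a law exists, the optimum for every sufficiently long pretraining time $T$ is an explicit constant times $e^{-2gT/(g+4)}$, where $g$ is the visual gain. We give the optimal schedule. No schedule that treats the two modalities symmetrically drives this loss to zero. Finally, when cues are spread over many tokens, we characterize when long uniform masking lowers the visual weight and when it raises it.

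## 1. Introduction

A vision–language–action (VLA) policy can learn to ignore its instruction when the scene already predicts the demonstrated action. One remedy is to restrict what the action expert sees during pretraining. APT [2] starts with vision–action (VA) training, LA4VLA [3] uses language–action (LA) training, and SCAP [1] masks tokens of both modalities at random.

Lin et al. [1] compare these routes in a diagnostic model with an offset weight $\lambda>0$, an offset $c>1$ and a visual gain $g>1$. Single-modality pretraining permanently closes a gate needed for joint prediction. Their main result is that independent retention with probability $q$ avoids this if $q^2>\lambda(1+c)^2$, and also leaves less weight on the shortcut than full-input training. Their condition is not necessary, and it covers no model with $\lambda(1+c)^2\ge1$. The loss caused by the shortcut also stays bounded away from zero.

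This leaves a question: how much of the shortcut can masking remove while the gate stays open? We answer it in the same model, with the same initialization and optimizer. The mask law may vary arbitrarily in time. We require only that it not favor the joint cues over the shortcut pair, since a designer who could hide the shortcut cue alone would face no trade-off.

Our contributions are:

- **An exact gate threshold (Theorem 1).** A fixed mask law protects the gate for every duration if and only if its joint retention exceeds an explicit $\alpha_c<\lambda(c-1)$. Some schedule protects it if and only if $\alpha_c<1$.
- **The optimal schedule (Theorems 2 and 3).** Symmetric schedules have shortcut loss above $2/(g+1)^2$. For every model with $\alpha_c<1$ and all large $T$, we find the exact optimum, including its constant. It decays as $e^{-2gT/(g+4)}$. The best exponent of a fixed law can be arbitrarily smaller.
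- **A token-level criterion (Theorem 4).** We extend the shortcut analysis to any number of tokens with arbitrary gains, including the fixed-count sampler implemented in [1]. Uniform masking can then be worse than no masking.

## 2. Related Work

**Expert pretraining and modality masking.** The model, the closure of the gate under VA and LA training, and the conserved quantity of full-input training are due to [1]. We know of no later analysis of this model. Our optimal schedule mixes LA examples with complete ones. That mixture was proposed and tested in LA4VLA [3]; we derive its optimal proportion and timing. Modality dropout goes back at least to ModDrop [4], and recent robot policies use structured [5] or scheduled, targeted [6] variants. These studies are empirical.

**Unimodal bias and dropout.** Huang et al. [7] and Zhang et al. [8] explain how joint training comes to favor one modality. In linear models, masking is known to act as a regularizer [9, 10]. We study the bias that remains after the masks are removed, under a constraint on a second pathway.

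**Optimal control of training.** Control theory has been applied to machine teaching [11], replay [12] and dropout schedules [13]. Our shortcut dynamics form a planar positive bilinear system. For such systems, constant controls maximize the asymptotic growth rate [14]; see also [15]. Those results motivate the constant phase of our schedule, but they do not cover our state constraint or give a finite-horizon value. Our proofs use classical comparison for cooperative systems [16], a verification function in the sense of Krotov [17], and the integrated control as a variable, following Goh [18].

## 3. Scheduled Context Pretraining

### 3.1. Mask Schedules in the Diagnostic Model

Let $C,D,H$ be independent uniform signs, and let $Z=D$ during training. The visual input is $(Z,C)$, the language input is $(D,H)$, and the target is $(D,CH)$. Given binary masks independent of the cues, the predictor of [1] is
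$$
h_{\rm d}=\kappa w_{\rm v}m_ZZ+w_{\rm l}m_DD,\qquad
h_{\rm j}=\sqrt\lambda\,(b+u+c)+m_Cm_H[u]_+CH .
$$
The parameters $(w_{\rm v},w_{\rm l},b,u)$ start at $(0,0,0,1)$ and follow gradient flow on half the expected squared error. We assume $\lambda>0$, $c>1$ and $g=\kappa^2>1$.

A *schedule* is a measurable family of mask laws on $[0,T)$, followed by complete inputs forever. Its *joint retention* is $\alpha(t)=\Pr(m_C=m_H=1)$. We consider *cue-blind* schedules, for which also
$$
\Pr(m_Z=m_D=1)=\alpha(t).
$$
This holds for any law that treats the two cues within each modality alike. It includes VA, LA, full inputs, SCAP with any retention probabilities, modality dropout, and all their mixtures. Write
$$
\ell=\Pr(m_Z=0,m_D=1),\qquad \nu=\Pr(m_Z=1,m_D=0).
$$
A schedule is *symmetric* if $\ell\equiv\nu$. An *LA mixture* shows complete inputs with probability $\alpha$ and language alone otherwise.

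Put $R=b+u+c$, $v=1-u$, $a=\kappa w_{\rm v}$ and $y=1-w_{\rm l}$. While $u>0$, the flow is
$$
\dot v=\lambda R-\alpha v,\qquad \dot R=-2\lambda R+\alpha v,\qquad (v,R)(0)=(0,1+c). \tag{1}
$$
At all times,
$$
\dot a=g\alpha(y-a)+g\nu(1-a),\qquad \dot y=\alpha(a-y)-\ell y,\qquad (a,y)(0)=(0,1). \tag{2}
$$

A schedule is *safe* if $u(t)>0$ for all $t\ge0$. We take the ReLU derivative at zero to be zero and count reaching $u=0$ as closure. This convention matters only for tangential contact. The joint loss tends to $0$ under a safe schedule and to $1/2$ after closure.

As in [1], shortcut reliance is measured by the direct-coordinate loss under the flip $Z=-D$, which equals $\frac12(a+y)^2$. Complete inputs conserve $W=a+gy$ and send $a-y$ to zero. The flip loss after adaptation is therefore
$$
\mathcal E=\frac{2\,W(T)^2}{(g+1)^2}. \tag{3}
$$
Appendix A derives these facts.

### 3.2. Preserving Joint Modeling at the Exact Threshold

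For $r>0$, define
$$
k_\pm=\frac{2+r\pm\sqrt{r^2+4}}2,\qquad
\Lambda(r)=k_+\left(\frac{k_+}{k_-}\right)^{k_-/(k_+-k_-)} .
$$
The function $\Lambda$ increases strictly from $2$ to $\infty$. Let $r_c$ solve $\Lambda(r_c)=1+c$, and put $\alpha_c=\lambda r_c$.

**Theorem 1.**

(a) A fixed mask law is safe for every $T$ if and only if $\alpha>\alpha_c$.

(b) For any $T$, a safe schedule exists if and only if $\alpha_c<1$.

(c) We have $r_c<c-1$. Moreover, $r_c=c-\log c+o(1)$ as $c\to\infty$, and $r_c\sim 2(c-1)/\log\frac1{c-1}$ as $c\downarrow1$.

The condition of [1] has $(1+c)^2$ in place of $r_c$. It overestimates the required retention by an unbounded factor at both ends of the range of $c$. Appendix B gives the proof.

### 3.3. Removing Visual Shortcuts at the Optimal Rate

**Symmetric schedules and fixed laws.** Define
$$
\mu(\alpha)=\tfrac12\Big[1+g\alpha-\sqrt{(1-g\alpha)^2+4g\alpha^2}\Big],\qquad
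\alpha_*=\frac2{g+4},\qquad \mu_*=\frac g{g+4}.
$$
The function $\mu$ is strictly concave on $[0,1]$, with maximum $\mu(\alpha_*)=\mu_*$.

**Theorem 2.**

(a) Every symmetric cue-blind schedule has $\mathcal E>2/(g+1)^2$.

(b) Among cue-blind schedules with a given $\alpha(\cdot)$, the LA mixture minimizes $\mathcal E$. For constant $\alpha\in(0,1]$, it gives $\mathcal E=\Theta(e^{-2\mu(\alpha)T})$.

Suppose $\alpha_c<1$. By Theorems 1 and 2, the supremum of the decay exponents of safe fixed laws is $2\mu(\max\{\alpha_c,\alpha_*\})$. This tends to zero as $\alpha_c\uparrow1$. A time-dependent schedule avoids that slowdown.

**Delaying joint examples.** Complete inputs feed the shortcut in proportion to the residual $y-a$. It is therefore useful to postpone them until language has reduced this residual. Under $\alpha=0$, the gate closes at
$$
T_{\rm close}=\frac1{2\lambda}\log\frac{c+1}{c-1}.
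$$
Let $t_0\le T_{\rm close}$ be the last time at which switching from $\alpha=0$ to $\alpha=1$ keeps $v\le1$ forever in (1). Let $t_1\ge t_0$ be the first time this trajectory touches $v=1$, and put $R_1=R(t_1)$. Define
$$
\alpha_0(t)=\begin{cases}
0,&t<t_0,\\
1,&t_0\le t<t_1,\\
\lambda R_1e^{-\lambda(t-t_1)},&t\ge t_1 .
\end{cases} \tag{4}
$$
If $\lambda(c-1)\le1$, then $t_0=t_1=T_{\rm close}$ and $R_1=c-1$. This case includes every model covered by [1].

Run the LA mixture with retention $\alpha_0$. Let $t_2$ be the first time at which $a=2y$, and put $y_2=y(t_2)$. These quantities are well defined and depend only on $(\lambda,c,g)$. Set
$$
\alpha^\star(t)=\begin{cases}
\alpha_0(t),&0\le t<t_2,\\
\alpha_*,&t_2\le t<T-\log2,\\
0,&T-\log2\le t<T.
\end{cases} \tag{5}
$$

**Theorem 3 (main result).** Suppose $\alpha_c<1$. There is a finite $T_*=T_*(\lambda,c,g)$ such that, for every $T\ge T_*$,
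$$
\inf_{\text{safe, cue-blind}}\mathcal E
=\frac12\left(\frac{g+4}{g+1}\right)^2y_2^2\,
\exp\!\left(-\frac{2g}{g+4}\,(T-t_2-\log2)\right). \tag{6}
$$
For $\varepsilon\in(0,1]$, take the LA mixture (5) and replace its retention on $[0,t_0)$ by $\varepsilon$. This schedule is safe. The ratio of its flip loss to (6) tends to $1$ as $\varepsilon\downarrow0$, uniformly in $T\ge T_*$.

Pure LA training has exponent $2$ but closes the gate. Keeping the gate open thus lowers the exponent to exactly $2g/(g+4)$, whatever the feasible values of $\lambda$ and $c$.

The proof has two main steps. First, $\alpha_0$ minimizes the cumulative exposure $\int_0^t\alpha$ at all times simultaneously (Appendix C). Second, a weighted geometric mean of $a$ and $y$ converts this fact into a sharp lower bound on $W$ (Appendix D).

The exponents do not depend on the length of adaptation. Since $W/g\le a+y\le W$, the flip loss lies between $W(T)^2/(2g^2)$ and $W(T)^2/2$ at every time after $T$. The parameter trajectories also carry over, after rescaling time, to the flow-matching realization in [1, App. B], whose loss is a fixed positive multiple of the diagnostic loss.

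### 3.4. Token-Level Masking

Lin et al. note that their cue-level analysis is not a guarantee for token masks. We now replace the direct head by $\sum_{i=1}^n\kappa_iw_im_iX_i$, initialized at zero. Here $X_i=Z$ for $n_V\ge1$ visual tokens, and $X_i=D$ for the remaining $n_L\ge1$ text tokens.

Let $g_i=\kappa_i^2>0$. Write $G_V$ and $G_L$ for the total gains of the two modalities, and $G=G_V+G_L$. Let $\pi_V$ be the law of the gain of a visual token chosen with probability $g_i/G_V$, and define $\pi_L$ likewise.

A *uniform* mask law has $\mathbb E m_i=q$ and $\mathbb E m_im_j=q_2$ for $i\ne j$, with $0<q_2<q$. Examples are independent masks with $0<q<1$, and the sampler of [1] that retains $K$ of $N$ positions, for $2\le K<N$.

Let $A^\infty$ be the total visual coefficient after adaptation. The flip loss is $2(A^\infty)^2$, and full-input training gives $A^\infty=G_V/G$.

**Theorem 4.**

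(a) For a fixed uniform law,
$$
\lim_{T\to\infty}A^\infty=\frac{G_V}G-\frac{nq}{q+(n-1)q_2}\left(\frac{G_V}G-\frac{n_V}n\right).
$$
This limit is below $G_V/G$ if and only if $G_V/n_V>G_L/n_L$.

(b) Suppose $\pi_V\ne\pi_L$. If $\pi_V$ stochastically dominates $\pi_L$, every fixed uniform law gives $A^\infty<G_V/G$ for every $T>0$. If $\pi_L$ dominates $\pi_V$, it gives $A^\infty>G_V/G$ for every $T>0$, and hence a larger flip loss than no masking.

(c) If $G_L=1<G_V$, LA mixtures have the same flip loss as in Section 3.3 with $g=G_V$, regardless of the individual gains.

The strict reduction in visual weight proved in [1] is the case $n_V=n_L=1$ of part (b). When vision dominates through many individually weak tokens, the effect reverses. Appendix E gives the proof.

## 4. Numerical Comparisons

All numbers below come from the closed forms. We ran no training experiments.

**The example of [1].** Take $c=2$ and $\lambda=1/64$. Then $r_c\approx0.549$, compared with $(1+c)^2=9$. The earlier condition certifies $q>0.375$, while the exact threshold is $q\approx0.093$. With $g=4$, the routes compare as follows.

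| Pretraining route | Flip loss after adaptation |
|---|---|
| Full inputs | $1.28$ |
| SCAP, $q=1/2$ [1] | above $0.32$ for every $T$ |
| Any symmetric schedule | above $0.08$ for every $T$ |
| LA mixture, $\alpha=1/4$ | $\frac2{25}(3e^{-T/2}+e^{-3T/2})^2$ |
| Optimum over safe schedules | $\Theta(e^{-T})$, with the constant in (6) |

The second and fourth routes have the same joint retention, so their gate trajectories are identical.

**A fragile gate.** Keep $c=2$ and $g=4$, but take $\lambda=3/2$. The condition of [1] now fails for every $q$, whereas $\alpha_c\approx0.824$. Safe fixed laws reach exponents of at most about $0.28$. The optimal schedule still has exponent $1$.

**Many weak visual tokens.** Take 100 visual tokens of gain $0.04$ and 10 text tokens of gain $0.1$. Long independent masking with $q=0.7$ raises the flip loss from $1.28$ to about $1.82$. The LA mixture with $\alpha=1/4$ gives the same decaying loss as in the table.

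## 5. Conclusion

In the diagnostic model of SCAP, the gate has an exact retention threshold. Whenever it can be kept open, the shortcut can be removed at the optimal exponent $2g/(g+4)$. The optimal schedule delays joint examples, supplies just enough of them to hold the gate, continues at the rate $2/(g+4)$, and ends with a short language-only phase.

These results concern population gradient flow in simplified models, and the exact value (6) is proved only for $T\ge T_*$. They do not establish the best schedule for a full-scale VLA. Finite-batch training can also differ from gradient flow near ReLU boundaries [19].

## References

[1] X. Lin, Y. Lyu, R. Dang, et al. SCAP: Stochastic context for action expert pretraining. arXiv:2611.27187, 2026.

[2] K. Xu, Z. Zhu, A. Chen, R. Xiong, Y. Wang. APT: Action expert pretraining improves instruction generalization of vision-language-action policies. arXiv:2606.12366, 2026.

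[3] T. Lin et al. LA4VLA: Learning to act without seeing via language-action pretraining. arXiv:2606.27295, 2026.

[4] N. Neverova, C. Wolf, G. Taylor, F. Nebout. ModDrop: Adaptive multi-modal gesture recognition. IEEE TPAMI, 2016.

[5] D. Cheng et al. Robust bimanual vision-language-action models via embarrassingly simple modality masking. arXiv:2608.22419, 2026.

[6] G. Shikada et al. Targeted modality dropout for real-robot manipulation robust to intermittent vision loss. arXiv:2610.09566, 2026.

[7] Y. Huang et al. Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably). arXiv:2203.12221, 2022.

[8] Y. Zhang, P. Latham, A. Saxe. Understanding unimodal bias in multimodal deep linear networks. ICML, 2024.

[9] S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.

[10] C.-H. Lin, C. Kaushik, E. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021, 2022.

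[11] L. Lessard, X. Zhang, X. Zhu. An optimal control approach to sequential machine teaching. arXiv:1810.06175, 2018.

[12] F. Mori, S. Sarao Mannelli, F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061, 2024.

[13] F. Mignacco, F. Mori. A statistical physics framework for optimal learning. arXiv:2507.07907, 2025.

[14] V. Calvez, P. Gabriel, S. Gaubert. Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems. arXiv:1404.1868, 2014.

[15] A. Agrachev, M. Motta. Lyapunov exponents of linear switched systems. arXiv:2312.11317, 2023.

[16] H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.

[17] V. F. Krotov. *Global Methods in Optimal Control Theory*. Marcel Dekker, 1996.

[18] B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control, 1966.

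[19] R. Zhao et al. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

---

**Organization.** Appendix A derives the dynamics and two comparison lemmas. Appendix B proves Theorem 1. Appendix C finds the minimal joint exposure, which Appendix D uses to prove Theorem 3 after proving Theorem 2. Appendix E proves Theorem 4. Differential identities are understood almost everywhere.

## A. Dynamics of the Diagnostic Model

### A.1. Loss and Gradient Flow

Since $\mathbb E[CH]=0$ and the masks are independent of the cues, the loss is
$$
\tfrac12\,\mathbb E(am_Z+w_{\rm l}m_D-1)^2+\tfrac12\big[\lambda R^2+1-\alpha+\alpha(1-[u]_+)^2\big].
$$
Differentiation gives $\dot b=-\lambda R$ and $\dot u=-\lambda R+\alpha(1-u)\mathbf 1_{u>0}$, hence (1). It also gives (2), with the factor $g$ coming from $\dot a=\kappa\dot w_{\rm v}$.

Under complete inputs, $\dot W=0$ and $\frac d{dt}(y-a)=-(g+1)(y-a)$. Both $a$ and $y$ therefore tend to $W(T)/(g+1)$, which proves (3).

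We repeatedly use the following *positivity principle*. Suppose $\dot z=M(t)z+p(t)$, where $M$ is locally bounded with nonnegative off-diagonal entries, $p\ge0$, and $z(0)\ge0$. Then $z\ge0$, and a coordinate that is positive at some time stays positive. To see this, multiply by $e^{\omega t}$ with $\omega$ large enough that $M+\omega I\ge0$ on the interval considered, and apply Picard iteration.

### A.2. Comparison for the Gate

From now on, we regard (1) as a linear system valid for all $u$. A schedule is safe exactly when this solution has $u>0$ throughout. Call it *weakly safe* if the solution has $u\ge0$ throughout.

Positivity gives $R>0$ for all $t$, and $v>0$ for $t>0$. Put $B=-b$. Then
$$
B(0)=0,\qquad \dot B=\lambda R>0,\qquad R=1+c-B-v,\qquad \dot B-\dot v=\alpha v. \tag{7}
$$

For constant $\alpha>0$, the matrix of (1) has negative trace and positive determinant, so $(v,R)\to0$. Safe schedules thus have limiting joint loss zero. If the actual gate closes, then $\dot R=-2\lambda R$ and $\dot u=-\lambda R<0$ afterwards. The joint loss then tends to $1/2$, as shown in [1].

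**Lemma 5.** Let $(B,u)$ and $(\tilde B,\tilde u)$ solve the linear gate system with retentions $\alpha\le\tilde\alpha$. Suppose $u\le1$ throughout, and $B\le\tilde B$, $u\le\tilde u$ initially. Then these inequalities persist. Also $u<\tilde u$ at all later times if this holds initially, or if $(\tilde\alpha-\alpha)(1-u)>0$ on an initial open interval.

*Proof.* The differences $\Delta B=\tilde B-B$ and $\Delta u=\tilde u-u$ satisfy
$$
\tfrac d{dt}\Delta B=\lambda(\Delta u-\Delta B),\qquad
\tfrac d{dt}\Delta u=\lambda\Delta B-(\lambda+\tilde\alpha)\Delta u+(\tilde\alpha-\alpha)(1-u).
$$
Positivity gives the weak inequalities. Variation of constants in the second equation gives the strict one. ∎

### A.3. Comparison for the Shortcut

For an LA mixture, (2) becomes
$$
\dot a=g\alpha(y-a),\qquad \dot y=\alpha a-y. \tag{8}
$$

**Lemma 6.** Under any cue-blind schedule, $0\le a\le1$ and $y>0$. Moreover, $(a,y)$ is coordinatewise at least the solution of (8) with the same $\alpha(\cdot)$.

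*Proof.* Positivity applied to (2) gives $a\ge0$ and $y>0$. The pair $(1-a,w_{\rm l})$ satisfies
$$
\tfrac d{dt}(1-a)=-g(\alpha+\nu)(1-a)+g\alpha w_{\rm l},\qquad
\dot w_{\rm l}=\alpha(1-a)-(\alpha+\ell)w_{\rm l}+\ell,
$$
so $a\le1$. Thus (2) is (8) plus the nonnegative forcing $\big(g\nu(1-a),(1-\alpha-\ell)y\big)$. Apply positivity to the difference of the two solutions. ∎

## B. Preserving Joint Modeling at the Exact Threshold

Take a constant $\alpha=\lambda r>0$. In the time variable $\tau=\lambda t$, system (1) gives
$$
v''+(2+r)v'+rv=0,\qquad v(0)=0,\qquad v'(0)=1+c.
$$
Its solution is
$$
v=(1+c)\,\frac{e^{-k_-\tau}-e^{-k_+\tau}}{k_+-k_-}.
$$
The unique maximum occurs at $\tau_*=\log(k_+/k_-)/(k_+-k_-)$, where $k_-e^{-k_-\tau_*}=k_+e^{-k_+\tau_*}$. Hence
$$
\max v=\frac{(1+c)e^{-k_-\tau_*}}{k_+}=\frac{1+c}{\Lambda(r)}. \tag{9}
$$
By Lemma 5, increasing $r$ strictly decreases $v$ at every positive time. The maximum is attained, so $\Lambda$ is strictly increasing. Direct expansion gives
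$$
\Lambda(r)=2+\tfrac r2\log\tfrac1r+O(r)\quad(r\downarrow0),\qquad
\Lambda(r)=r+1+\log r+o(1)\quad(r\to\infty). \tag{10}
$$
Thus $r_c$ exists and is unique.

*Proof of Theorem 1.* (a) If $\alpha>\alpha_c$, then (9) is below $1$. Switching to complete inputs only increases $u$, by Lemma 5, so every duration is safe. If $0<\alpha\le\alpha_c$, the gate closes by time $\tau_*/\lambda$. If $\alpha=0$, then $v=\frac{1+c}2(1-e^{-2\lambda t})$, which reaches $1$ at $T_{\rm close}$.

(b) By Lemma 5, the schedule $\alpha\equiv1$ maximizes $u$ at every time. By (9), it is safe exactly when $\alpha_c<1$.

(c) At the peak of the critical trajectory, $v=1$ and $\dot v=0$. Therefore $r_c=R=c-B$. Equation (7) gives $B>v=1$, so $r_c<c-1$. Inverting (10) gives both asymptotic formulas. ∎

## C. Minimal Joint Exposure

Throughout Appendices C and D.2–D.4, assume $\alpha_c<1$.

### C.1. The Delayed Schedule

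For $\tau\in[0,T_{\rm close}]$, let $u^\tau$ be the solution with $\alpha=0$ before $\tau$ and $\alpha=1$ afterwards. It is jointly continuous in $(\tau,t)$ and tends to $1$ as $t\to\infty$, uniformly in $\tau$. Hence $\min_tu^\tau(t)$ is continuous in $\tau$.

This minimum is positive at $\tau=0$ by Theorem 1, and nonpositive at $\tau=T_{\rm close}$. So $t_0$ exists, $t_0>0$, and $\min_tu^{t_0}(t)=0$. The first zero satisfies $t_1\ge t_0$, because $u>0$ before $T_{\rm close}$ under zero retention.

The right derivative of $u^{t_0}$ at $t_1$ is $1-\lambda R_1$, and it must be nonnegative. Thus $\lambda R_1\le1$. If $t_1>t_0$, this derivative vanishes and $\lambda R_1=1$. It follows that $\alpha_0$ takes values in $[0,1]$. On $[t_0,\infty)$ it is positive, Lipschitz and nonincreasing, with limit zero.

Substitution in (1) shows that, under $\alpha_0$,
$$
v=1,\qquad R=R_1e^{-\lambda(t-t_1)}\qquad(t\ge t_1).
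$$
Hence $\alpha_0$ keeps $u\ge0$.

Suppose $\lambda(c-1)\le1$. Under zero retention, $(v,R)=(1,c-1)$ at $T_{\rm close}$. From there, the retention $\lambda(c-1)e^{-\lambda(t-T_{\rm close})}\le1$ holds $v=1$. By Lemma 5, complete inputs then keep $v\le1$, so $t_0=t_1=T_{\rm close}$.

### C.2. Simultaneous Minimality

Write $P(t)=\int_0^t\alpha$. A subscript $0$ on $P$, $B$, $u$ or $v$ denotes the trajectory under $\alpha_0$.

**Lemma 7.** Every weakly safe schedule satisfies $P(t)\ge P_0(t)$ for all $t\ge0$.

*Proof.* The function $B_0$ maps $[0,\infty)$ increasingly onto $[0,c)$. Write $\hat v_0(B)$ and $\hat P_0(B)$ for the reference values at level $B$.

*Step 1: $v(t)\le\hat v_0(B(t))$ whenever $B(t)<c$.* Choose $\tau$ with $B_0(\tau)=B(t)$. There are three cases.

- If $\tau\le t_0$, then $\hat v_0(B)=B$, and $v\le B$ by (7).
- If $\tau\ge t_1$, then $\hat v_0=1$, and $v\le1$ by weak safety.
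- If $t_0<\tau<t_1$, suppose $u(t)<u_0(\tau)$. The reference uses the maximal retention on $[\tau,t_1)$. Lemma 5, applied after a time shift, gives $u(t+t_1-\tau)<u_0(t_1)=0$. This contradicts weak safety.

*Step 2: each level is reached no later than by the reference.* By (7) and Step 1,
$$
\dot B\ge\lambda\big(1+c-B-\hat v_0(B)\big)>0\qquad(B<c).
$$
The first inequality is an equality for the reference. Separating variables shows that, for each $t$, there is $t'\le t$ with $B(t')=B_0(t)$.

*Step 3: each level requires at least the reference exposure.* Put $J=ve^P$. Then $\dot J=\dot Be^P$ and $J(0)=0$. As a function of $B\in(0,c)$,
$$
\frac{dJ}{dB}=e^P\ge1,\qquad \frac{dJ}{dB}=\frac Jv\ge\frac J{\hat v_0}.
$$
The reference function $\hat J_0=\hat v_0e^{\hat P_0}$ has equality in the first bound up to $B_0(t_0)$, and in the second bound afterwards. Integrating the first bound and then the second gives $J\ge\hat J_0$. Therefore, at equal levels of $B$,
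$$
e^P=J/v\ge\hat J_0/\hat v_0=e^{\hat P_0}.
$$
Together with Step 2, this gives $P(t)\ge P(t')\ge P_0(t)$. ∎

## D. Removing Visual Shortcuts at the Optimal Rate

### D.1. Symmetric Schedules and Fixed Laws

*Proof of Theorem 2.* (a) If $\ell=\nu$, then (2) and $y>0$ give
$$
\dot W=g\ell(1-a-y)=g\ell\big[(g-1)y-(W-1)\big]\ge-g\ell(W-1).
$$
Since $W(0)=g>1$, we obtain $W(T)>1$. Now apply (3).

(b) The first claim follows from Lemma 6 and (3). For constant $\alpha>0$, the matrix of (8) has trace $-(1+g\alpha)$ and determinant $g\alpha(1-\alpha)$. Its largest eigenvalue is $-\mu(\alpha)$. The off-diagonal entries are positive, so this eigenvalue has a positive left eigenvector $(p_1,p_2)$. Thus $p_1a+p_2y=p_2e^{-\mu(\alpha)t}$. Since $a,y\ge0$, this is comparable to $W$. ∎

The square root in $\mu$ is the norm of $(1-g\alpha,2\sqrt g\,\alpha)$, which traces a line missing the origin. Hence $\mu$ is strictly concave. At $\alpha_*$ the square root equals $1$, so $\mu(\alpha_*)=\mu_*$ and $\mu'(\alpha_*)=\frac g2\big(2-(g+4)\alpha_*\big)=0$.

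### D.2. The Reference Ratio and Its Adjoint

Under (8), the ratio $x=a/y$ satisfies
$$
\dot x=x+\alpha f(x),\qquad f(x)=g-gx-x^2. \tag{11}
$$
The function $f$ decreases on $[0,\infty)$ and has a root $\bar x\in(0,1)$. Also $f(2)=-(g+4)$. Let $\xi$ be the ratio under $\alpha_0$, so that $\xi(t_0)=0$.

**Lemma 8.** The time $t_2$ is finite, $\dot\xi>0$ on $[t_0,t_2]$, and $\alpha_0(t_2)<\alpha_*$.

*Proof.* Let $t\ge t_0$. While $\xi\le\bar x$, equation (11) gives $\dot\xi>0$. While $\xi\ge\bar x$,
$$
\ddot\xi=\big(1+\alpha_0f'(\xi)\big)\dot\xi+\dot\alpha_0f(\xi).
$$
The last term is nonnegative, so $\dot\xi$ stays positive.

If $\xi$ never reached $2$, then $\dot\xi\ge\xi-(g+4)\alpha_0$ would eventually exceed a positive constant, which is impossible. At $t_2$ we have $0<\dot\xi=2-(g+4)\alpha_0(t_2)$. ∎

Define $\rho$ on $[t_0,t_2]$ by
$$
\dot\rho=-\rho-\alpha_0f(\rho),\qquad \rho(t_2)=2.
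$$
In reversed time, the vector field is positive at zero and at most $\rho+g$ for $\rho\ge0$. Thus $\rho$ exists and is positive on the whole interval. Subtracting the equation for $\xi$ gives
$$
\tfrac d{dt}(\rho-\xi)=-2\dot\xi-\big[1-\alpha_0(g+\rho+\xi)\big](\rho-\xi).
$$
Since $\dot\xi>0$ and $\rho(t_2)=\xi(t_2)$, an integrating factor gives $\rho\ge\xi$.

Set $\theta=\rho\xi/(g+\rho\xi)$. The two differential equations imply
$$
\tfrac d{dt}(\rho\xi)=\alpha_0(\rho-\xi)(g+\rho\xi),
\qquad\text{so}\qquad
\dot\theta=\alpha_0(\rho-\xi)(1-\theta).
$$

We now regard $\xi,\rho,\theta$ as functions of the exposure $s=P_0(t)\in[0,s_2]$, where $s_2=P_0(t_2)$. For $s\ge s_2$, extend them by their terminal values $\xi=\rho=2$ and $\theta=4/(g+4)=1-\mu_*$. Then $\theta(0)=0$, and for all $s\ge0$,
$$
\theta'=(1-\theta)(\rho-\xi)\ge0,\qquad g\theta=(1-\theta)\rho\xi. \tag{12}
$$

### D.3. Lower Bound for Every Safe Schedule

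Fix a weakly safe cue-blind schedule and $T\ge t_2$. By Lemma 6, we may replace it by the LA mixture with the same retention. This leaves the gate unchanged and does not increase $W(T)$.

Define
$$
\Phi(t)=\theta(P(t))\log a(t)+\big(1-\theta(P(t))\big)\log y(t),
$$
with $\Phi=\log y$ while $P=0$.

We first check continuity at the last time $\tau$ with $P(\tau)=0$. Lemma 7 gives $\tau\le t_0$. Up to time $\tau$ we have $a=0$ and $\Phi=-t$. Afterwards,
$$
a(t)=g\int_\tau^t\alpha(t')y(t')e^{-g(P(t)-P(t'))}\,dt'>0,
$$
so $x\sim gP$ as $t\downarrow\tau$. Since $\theta(s)=O(s)$, we have $\theta(P)\log x\to0$, and $\Phi$ is continuous at $\tau$. Applied to the reference, the same calculation gives $\xi(s)\sim gs$.

For $t>\tau$, equations (8) and (12) give
$$
\dot\Phi=-(1-\theta)+\alpha(1-\theta)\left[(\rho-\xi)\log x+\frac{\rho\xi}x+x-\rho\xi\right],
$$
where $\theta,\rho,\xi$ are evaluated at $P(t)$. The derivative of the bracket with respect to $x$ is
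$$
\frac{(x-\xi)(x+\rho)}{x^2}.
$$
The bracket is therefore minimized over $x>0$ at $x=\xi$. Put
$$
\eta(s)=(1-\theta)\big[(\rho-\xi)\log\xi+\rho+\xi-\rho\xi\big].
$$
This function has at worst a logarithmic singularity at zero, and it vanishes for $s\ge s_2$. We have shown that
$$
\dot\Phi\ge-\big(1-\theta(P)\big)+\eta(P)\dot P\qquad(t>\tau). \tag{13}
$$
Equality holds along the reference on $(t_0,t_2]$. On $[0,\tau]$, we have $\dot\Phi=-1=-(1-\theta(0))$.

Lemma 7 gives $P\ge P_0$, and in particular $P(T)\ge s_2$. Since $\theta$ is nondecreasing, integrating (13) yields
$$
\begin{aligned}
\Phi(T)&\ge-\int_0^T\big(1-\theta(P_0(t))\big)\,dt+\int_0^{s_2}\eta(s)\,ds\\
&=(1-\mu_*)\log2+\log y_2-\mu_*(T-t_2).
\end{aligned}
$$
For the second line, we used equality along the reference up to $t_2$, where $(a,y)=(2y_2,y_2)$. We also used $1-\theta(P_0(t))=\mu_*$ for $t\ge t_2$.

Finally, $\theta(P(T))=1-\mu_*$. The weighted arithmetic–geometric mean inequality gives
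$$
\begin{aligned}
W(T)=4\cdot\frac a4+gy
&\ge(g+4)\Big(\frac a4\Big)^{1-\mu_*}y^{\mu_*}
=(g+4)\,4^{\mu_*-1}e^{\Phi(T)}\\
&\ge\frac{g+4}2\,y_2\,e^{-\mu_*(T-t_2-\log2)}.
\end{aligned} \tag{14}
$$
By (3), this is the lower bound in (6).

### D.4. Matching Safe Schedules

**The value of $\alpha^\star$.** Under $\alpha=\alpha_*$, the ratio $x=2$ is an equilibrium of (11), and $\dot y/y=2\alpha_*-1=-\mu_*$. At time $T-\log2$, the state is therefore $(2\bar y,\bar y)$, with
$$
\bar y=y_2e^{-\mu_*(T-t_2-\log2)}.
$$
The last phase leaves $a$ unchanged and halves $y$. Hence $W(T)=(g+4)\bar y/2$, which is equality in (14).

**Weak safety.** Run $\alpha_0$ until $t_2$ and use $\alpha_*$ afterwards. Then $(v,R)\to0$, so $B\to1+c$ by (7). Since $B(t_2)<c$, there is a finite $t_3>t_2$ with $B(t_3)=c$. Set
$$
T_*=t_3+\log2.
$$

Let $T\ge T_*$. By Lemma 8 and the monotonicity of $\alpha_0$ after $t_0$, we have $\alpha^\star\ge\alpha_0$ on $[0,t_3)$. Lemma 5 gives $u\ge0$ on $[0,t_3]$. After $t_3$, any retention gives $u=R+B-c>0$, because $B$ increases and $R>0$. Thus $\alpha^\star$ is weakly safe, including during adaptation.

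**Strict safety.** Replace the retention on $[0,t_0)$ by $\varepsilon>0$. The strict part of Lemma 5 gives $u>0$ at every positive time, so the new schedule is safe.

As $\varepsilon\downarrow0$, its state $(a,y)$ at $t_2$ tends to $(2y_2,y_2)$. Both coordinates of this limit are positive, so the state lies between $1-o(1)$ and $1+o(1)$ times the limit. After $t_2$, both schedules follow the same linear system (8), which preserves coordinatewise order. The same relative bounds therefore hold for $W(T)$, uniformly in $T$. This completes the proof of Theorem 3. ∎

## E. Token-Level Masking

Put $a_i=\kappa_iw_i$. Let $A_V$ and $A_L$ be the sums of these coefficients over the two modalities, and let $S=A_V+A_L$.

Under complete inputs, $\dot a_i=g_i(1-S)$. Adaptation thus adds $(g_i/G)(1-S(T))$ to each coefficient, and
$$
A^\infty-\frac{G_V}G=A_V(T)-\frac{G_V}G\,S(T)
=\frac{G_VG_L}G\left(\frac{A_V(T)}{G_V}-\frac{A_L(T)}{G_L}\right). \tag{15}
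$$
The final coefficients sum to one, so flipping the visual tokens gives loss $2(A^\infty)^2$.

Under a uniform law, write $\gamma=q-q_2>0$ and $\varphi=q-q_2S$. The flow is
$$
\dot a_i=g_i(\varphi-\gamma a_i),\qquad a_i(0)=0. \tag{16}
$$

*Proof of Theorem 4.* (a) In the variables $a_i$, the masked loss has the positive definite Hessian $\gamma I+q_2\mathbf 1\mathbf 1^\top$. Hence (16) converges to its unique equilibrium,
$$
a_i=\frac q{q+(n-1)q_2}.
$$
Substituting in (15) gives the limit. The inequality $G_V/G>n_V/n$ is equivalent to $G_V/n_V>G_L/n_L$.

(b) Variation of constants gives
$$
a_i(T)=g_i\psi_T(g_i),\qquad
\psi_T(z)=\int_0^Te^{-\gamma z(T-t)}\varphi(t)\,dt .
$$
We claim that $\varphi>0$ at all times. Initially $\varphi=q$. At a first zero, all $a_i$ would be positive by the formula above. Equation (16) would then give $\dot\varphi=q_2\gamma\sum_ig_ia_i>0$, which is impossible at a first zero.

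Thus $\psi_T$ is strictly decreasing for every $T>0$. Equation (15) becomes
$$
A^\infty-\frac{G_V}G=\frac{G_VG_L}G\left(\int\psi_T\,d\pi_V-\int\psi_T\,d\pi_L\right).
$$
If two distinct laws are stochastically ordered, a strictly decreasing function has a strictly smaller mean under the dominant law. This proves both signs. In the second case $A^\infty>G_V/G>0$, so the flip loss is larger than under full-input training.

(c) Under an LA mixture, summing the token equations gives
$$
\dot A_V=G_V\,\alpha(1-S),\qquad
\dot A_L=G_L\big[\alpha(1-S)+(1-\alpha)(1-A_L)\big].
$$
For $G_L=1$, this is (8) with $a=A_V$, $y=1-A_L$ and $g=G_V$. ∎
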